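# Near-Optimal Testing of Polynomial Threshold Functions with Coupled Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a degree-$d$ polynomial threshold function (PTF) on $\mathbb R^n$ takes on the order of $n^d$ labels. Deciding whether a black-box classifier *is* such a function could be much cheaper. For halfspaces, a number of queries independent of $n$ is known to suffice. We determine the query complexity for every fixed degree under the Gaussian distribution, up to polylogarithmic factors: it is $\widetilde\Theta(1/\varepsilon)$, with no dependence on $n$. The tester is non-adaptive and has one-sided error. Following the bias probes of Ajarra and Basu, it couples many inputs that each have the correct marginal law, and learns the function induced on the coupled tuple in place of the classifier. The main technical result is a gluing theorem. It turns polynomials fitted separately on such tuples into one polynomial on $\mathbb R^n$, at a polylogarithmic loss in classification error.

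## 1 Introduction

Before fitting a model class, or trusting a claim that a deployed model belongs to it, one would like a cheap check that the class is adequate. Property testing formalizes this check [GGR98]. A tester queries a classifier and must distinguish members of the class from classifiers that disagree with every member on an $\varepsilon$ fraction of the inputs.

Matulef, O'Donnell, Rubinfeld and Servedio [MORS10] showed that halfspaces can be tested with $\mathrm{poly}(1/\varepsilon)$ queries in any dimension. The next case is that of signs of degree-$d$ polynomials, the classifiers produced by polynomial kernels. For $d\ge2$, the best published bound that we know comes from learning the classifier, and it grows as $n^d$. The basic question is therefore:

> **Q1:** How many queries are necessary and sufficient to test degree-$d$ PTFs under the Gaussian distribution?

Our starting point is an idea from fairness auditing. Ajarra and Basu [AB26] observe that an auditor may couple its queries freely, provided their marginals are correct. The auditor then learns only the *probe* that the model induces on the coupled tuple. For a well-chosen coupling, the class of probes can be far simpler than the class of models.

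In auditing, the target is an expectation, which every coupling preserves. Distance to a class is an infimum of expectations, and a coupling need not preserve it, because different tuples may be explained by unrelated hypotheses. This raises a second question:

> **Q2:** If the probes of a classifier are close to PTFs, must the classifier be almost as close to a single PTF?

### 1.1 Related Work

**Testing halfspaces.** Later work treats sampled and pool-based queries [BBBY12], rotation-invariant distributions [H19], relative error [CDH+26], and functions of a few linear forms [DMN19]. A quadratic threshold function can depend on all $n$ directions, so these results do not cover it. Some distributional assumption is needed, since distribution-free testing of halfspaces is almost as hard as learning them [CP22].

**Local characterizations.** Testing a function on random low-dimensional restrictions goes back to low-degree testing [RS96]. There the tester sees values, which determine the local polynomial. We see only signs, and very different polynomials can have almost the same signs.

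**Structure of polynomials.** Regularizing a family of polynomials from the top degree downwards is an established method [GT09]. Gaussian versions are due to Kane [K17] and De and Servedio [DS14]. Diakonikolas et al. [DKK+24] use such a decomposition to overcome poor anti-concentration in robust learning. Our proof follows this general plan, but it regularizes a *random* local polynomial relative to global ones. Progress is measured by a determinant, as in outlier removal [DV04].

**Bias probes.** From [AB26] we take the freedom to design the coupling and the principle of learning the probe. Our proofs use none of its theorems.

### 1.2 Summary of contributions

- **Near-optimal query complexity.** For every fixed $d$, PTFs are testable non-adaptively, with one-sided error, using $\varepsilon^{-1}\mathrm{polylog}(1/\varepsilon)$ queries (Theorem 3.5). Every tester needs $\Omega(1/\varepsilon)$ (Proposition 3.4).
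- **A gluing theorem.** Probes with $\mathrm{polylog}(1/\varepsilon)$ variables preserve the distance to PTFs up to a polylogarithmic factor and an additive $\varepsilon$ (Theorem 3.3).
- **Testing on subpopulations.** The bound extends to any known group of Gaussian mass $\alpha$, with only polylogarithmic dependence on $1/\alpha$ (Corollary 3.6).

## 2 Problem Formulation: Testing Polynomial Threshold Functions

Let $\gamma=N(0,I_n)$. Let $\mathcal P_j$ be the polynomials on $\mathbb R^n$ of degree at most $j$, and let $\mathcal H_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$. Let $\mathcal L_j$ be the functions of degree at most $j$ on $\{\pm1\}^k$. Unmarked norms and inner products are those of $L^2$ under $\gamma$ or the uniform measure on the cube. We set $\operatorname{sgn}(0)=1$.

The degree $d\ge1$ is fixed. The letters $C,c$ denote positive constants that depend only on $d$.

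A classifier is a measurable map $f:\mathbb R^n\to\{-1,0,1\}$. The value $0$ marks points exempt from the test, and the usual problem is the case with no such points. Define
$$\operatorname{dist}(f)=\inf_{P\in\mathcal P_d}\gamma\big(f\cdot\operatorname{sgn}P=-1\big).$$

**Definition 2.1 (Tester).** An $\varepsilon$-tester queries $f$ at points of its choice. It accepts with probability at least $2/3$ if $f\cdot\operatorname{sgn}P\ge0$ everywhere for some $P\in\mathcal P_d$. It rejects with probability at least $2/3$ if $\operatorname{dist}(f)\ge\varepsilon$. It is *one-sided* if it always accepts in the first case.

### 2.1 Testing via Learning

One can draw $O(n^d\varepsilon^{-1}\log(1/\varepsilon))$ independent points and check whether a PTF fits their labels. This tester is one-sided, but it pays for the whole classifier.

### 2.2 Testing via Estimation

The degree-one Hermite weight of a halfspace is determined by its mean. The Gaussian tester of [MORS10] estimates both quantities and compares them. Its error is two-sided, and we know of no such identity for $d\ge2$.

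**Organization.** Section 3 presents the coupling, the gluing theorem and the tester. Appendices A–C prove the gluing theorem. Appendix D states the standard facts (F1)–(F3) that we use.

## 3 Dimension-Free and One-Sided Tests with Coupled Probes

**Lifting to a coupled tuple.** A *frame* is a tuple $A=(a_1,\dots,a_k)$ of independent draws from $\gamma$. It defines the $2^k$ points
$$X_A(z)=k^{-1/2}\sum_{i=1}^k z_ia_i,\qquad z\in\{\pm1\}^k .$$

**Definition 3.1 (Probe).** The probe of $g:\mathbb R^n\to\mathbb R$ on the frame $A$ is the function $g_A(z)=g(X_A(z))$.

**Proposition 3.2 (Invariance).** For every $z$, the point $X_A(z)$ has law $\gamma$. Moreover, $(gh)_A=g_Ah_A$, and $g\in\mathcal P_j$ implies $g_A\in\mathcal L_j$.

*Proof.* The vector $z/\sqrt k$ has unit length, and $X_A$ is linear in $z$. ∎

The probes of PTFs thus lie in a class of VC dimension $O(k^d)$, whatever the value of $n$.

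### 3.1 From Probes to a Global Polynomial

Let $L\ge L_0(d)$ be a sufficiently large integer, and set
$$M_\ell=L^{2d\cdot25^{d-\ell}}\quad(0\le\ell\le d),\qquad M=M_1,\qquad \Lambda=M^{50},\qquad k=\Lambda^{32d}.\tag{1}$$
Each of these is a fixed power of $L$, and $M_{\ell-1}=M_\ell^{25}$. For a set of frames $\mathcal G$, we write $\Pr_{\mathcal G}$ and $\mathbb E_{\mathcal G}$ when $A$ is conditioned on $\mathcal G$ and $z$ is uniform.

**Theorem 3.3 (Gluing).** Let $\Pr(\mathcal G_0)\ge e^{-L}$. Let $A\mapsto p_A\in\mathcal L_d$ be a measurable map on $\mathcal G_0$ with $\|p_A\|=1$. Then there are a set $\mathcal G\subseteq\mathcal G_0$ of positive probability and a polynomial $P\in\mathcal P_d$ such that every measurable $S\subseteq\mathbb R^n$ satisfies
$$\gamma(S)\le M^4\,\Pr\nolimits_{\mathcal G}\Big[X_A(z)\in S\ \text{ and }\ \operatorname{sgn}(P_A(z))\,p_A(z)>0\Big]+e^{-L}.$$

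No consistency between the $p_A$ is assumed. The proof is given in Appendix C.

**Remark (Idea of the proof).** Averaging $p_A(z)$ over all $(A,z)$ with $X_A(z)=x$ gives a function within $k^{-\Omega(1)}$ of a polynomial. This is too coarse. A perturbation of size $t$ can change the sign of $x_1^d$ on mass about $t^{1/d}$, so this route would need $k$ to be a large power of $1/\varepsilon$.

We instead write $p_A(z)=P(x)+\sum_iQ_i(x)r_{i,A}(z)$, where the pieces $r_i$ are nearly centered and orthonormal *conditionally on $x$*. The gluing error at $x$ is then small compared with the fluctuation of $p_A$ at that same point.

### 3.2 Lower Bound on Query Complexity

The next bound is standard in form (compare [F24]).

**Proposition 3.4.** For $\varepsilon\le1/4$, every $\varepsilon$-tester makes at least $\lfloor1/(2\varepsilon)\rfloor/3$ queries, even if it is adaptive and two-sided.

*Proof.* Let $s=\lfloor1/(2\varepsilon)\rfloor$. Cut $\mathbb R$ into $2d$ consecutive blocks, each made of $s$ intervals of Gaussian mass $1/(2ds)$. Let $f_u(x)=-1$ if $x_1$ lies in the $u$-th interval of its block, and $f_u(x)=1$ otherwise.

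On each line parallel to the first axis, a degree-$d$ PTF is constant on at least $d$ blocks. Hence $\operatorname{dist}(f_u)\ge1/(2s)\ge\varepsilon$.

A run with $q$ queries on $f\equiv1$ meets $\{f_u=-1\}$ for at most $q$ values of $u$. For uniform $u$, the acceptance probabilities on $1$ and on $f_u$ therefore differ by at most $q/s$. This difference must be at least $1/3$. ∎

### 3.3 Algorithm Design: ProbeTest and Upper Bounds

> **Algorithm ProbeTest$(f,d,\varepsilon)$**
>
> 1. Set $L=\max\{L_0,\lceil\ln(3/\varepsilon)\rceil\}$ and define $M,k$ by (1). Set $\delta=\varepsilon/(3M^4)$ and $q=\lceil Ck^d\delta^{-1}\ln(1/\delta)\rceil$.
> 2. Draw a frame $A$ and independent uniform $z^1,\dots,z^q\in\{\pm1\}^k$.
> 3. Query $y_t=f(X_A(z^t))$ for $t=1,\dots,q$.
> 4. Accept if and only if some $p\in\mathcal L_d$ has $y_tp(z^t)\ge1$ whenever $y_t\ne0$.

Step 4 is a linear program with $\mathrm{polylog}(1/\varepsilon)$ variables.

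**Theorem 3.5 (Upper bound).** For all $n$ and all $\varepsilon\le1/4$, ProbeTest is a non-adaptive, one-sided $\varepsilon$-tester. It makes at most
$$C\,\varepsilon^{-1}\ln^{\kappa}(1/\varepsilon)$$
queries, where $\kappa=129\,d^3\,25^d$.

*Proof.* The query bound follows from (1).

Suppose that $f\cdot\operatorname{sgn}P\ge0$. For small $t>0$, a large multiple of $P_A+t$ is feasible in Step 4, so the test accepts.

Now suppose that the test accepts with probability greater than $1/3$. Let $\mathcal G_0$ be the set of frames for which some unit $p_A\in\mathcal L_d$ has $\Pr_z[f_Ap_A<0]\le\delta$. Choose $p_A$ as a function of the finite table $f_A$, so that it is measurable.

A solution in Step 4 can be taken nonzero. Applying (F3) to the vector space $f_A\mathcal L_d$ shows that a frame outside $\mathcal G_0$ leads to acceptance with probability at most $1/12$. Thus $\Pr(\mathcal G_0)\ge1/4$.

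Apply Theorem 3.3 and take $S=\{f\cdot\operatorname{sgn}P=-1\}$. The event in that theorem implies $f_A(z)p_A(z)<0$. Therefore
$$\operatorname{dist}(f)\le\gamma(S)\le M^4\delta+e^{-L}<\varepsilon.\qquad∎$$

**Corollary 3.6 (Subpopulations).** Let $U$ be a known measurable set with $\gamma(U)=\alpha>0$. Under $\gamma(\cdot\mid U)$, degree-$d$ PTFs are testable with one-sided error using $C\varepsilon^{-1}\ln^\kappa(1/(\alpha\varepsilon))$ queries in expectation, all inside $U$.

*Proof.* Run ProbeTest on $f\mathbf 1_U$ with accuracy $\alpha\varepsilon$. Points outside $U$ need no query. By Proposition 3.2, each point lies in $U$ with probability $\alpha$. ∎

## 4 Conclusion

For each fixed degree, testing Gaussian PTFs takes $\widetilde\Theta(1/\varepsilon)$ queries, which answers **Q1**. The gluing theorem answers **Q2** with a polylogarithmic loss. The exponent $\kappa$ is large, and we do not know whether the logarithms can be removed. The proof uses Gaussian anti-concentration and does not cover inputs from the Boolean cube.

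---

# Appendix

## A Properties of the Coupling

In this appendix, $\mathcal G$ is any set of frames with $\Pr(\mathcal G)\ge e^{-\Lambda}$. A *family of degree $D$* is a measurable map $A\mapsto\phi_A\in\mathcal L_D$ on $\mathcal G$ with $\|\phi_A\|\le1$. Superscripts $=j$, $<j$ and $\le j$ select Fourier levels on the cube, and $\chi_S(z)=\prod_{i\in S}z_i$.

Write $X=X_A(z)$. For a bounded function $\phi$ of $(A,z)$, define
$$\mathsf T\phi(x)=\frac{\mathbb E[\mathbf 1_{\mathcal G}(A)\,\phi_A(z)\mid X=x]}{\Pr(\mathcal G)}.$$
For fixed $x$, this is integration against a finite positive measure. By Proposition 3.2,
$$\langle\mathsf T\phi,G\rangle=\mathbb E_{\mathcal G}\langle\phi_A,G_A\rangle\qquad\text{for all }G\in L^2(\gamma).\tag{2}$$

**Lemma A.1.** Let $D\le4d$ and $G=\sum_jG_j\in L^2(\gamma)$, with $G_j\in\mathcal H_j$. Then $\mathbb E\|G_A^{\le D}\|^2=\sum_j\pi_j\|G_j\|^2$, where for $j>D$,
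$$\sqrt{\pi_j}\le\Lambda^{-(4d+3)(\min\{j,\Lambda\}-D)}.$$

*Proof.* The points $X_A(z)$ and $X_A(z')$ are Gaussians with correlation $\rho=\frac1k\sum_iz_iz_i'$. Hence $\mathbb E\,G_A(z)G_A(z')=\sum_j\rho^j\|G_j\|^2$.

Let $W_j$ be the set of indices that occur an odd number of times among $j$ uniform draws from $[k]$. Then $\rho^j=\mathbb E\,\chi_{W_j}(z)\chi_{W_j}(z')$. This gives the identity, with $\pi_j=\Pr[|W_j|\le D]$.

Let $t=\min\{j,\Lambda\}$ and $u=\lceil(t-D)/2\rceil$. If $|W_j|\le D$, then at least $u$ of the last $t$ draws remove an element from a set of size at most $2\Lambda$. Given the past, each draw does so with probability at most $2\Lambda/k$. Thus
$$\pi_j\le\binom tu(2\Lambda/k)^u\le(2\Lambda^2/k)^{(t-D)/2}.$$
Substituting $k=\Lambda^{32d}$ gives the bound. ∎

**Lemma A.2.** For unit $V\in\mathcal P_{4d}$, the quantity $\xi_A=\big|\|V_A\|^2-1\big|$ satisfies $\mathbb E_{\mathcal G}\xi_A\le1/\Lambda$.

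*Proof.* The polynomial $V^2-1$ has mean zero, degree at most $8d$ and norm at most $C$. Lemma A.1 with $D=0$ gives $(\mathbb E\xi_A^2)^{1/2}\le C\Lambda^{-4d-3}$. By (F1c), conditioning costs a factor of at most $e\Lambda^{4d}$. ∎

We will also use the inequality $\|V_A\|\le1+\xi_A$.

**Lemma A.3.** Let $\phi$ be a family of degree $D\le4d$, let $a\in\mathbb R$, and let $\Pi_D$ be the projection onto $\mathcal P_D$. Outside a set of measure $3e^{-2L}$,
$$|\mathsf T\phi(x)-a|\le CL^{D/2}\,\|\Pi_D\mathsf T\phi-a\|+1/\Lambda.$$

*Proof.* By (2), $|\langle\mathsf T\phi,G\rangle|\le\mathbb E_{\mathcal G}\|G_A^{\le D}\|$. We split $\mathsf T\phi-a$ by Hermite degree.

*Degrees at most $D$.* Apply (F1b) with $s=2L$.

*Degrees $D<j\le\Lambda$.* For $G\in\mathcal H_j$, the map $A\mapsto G_A^{\le D}$ is a vector-valued polynomial of degree at most $j$. By (F1c), $\|(\mathsf T\phi)_j\|\le e\Lambda^{j/2}\sqrt{\pi_j}$. By (F1),
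$$\|(\mathsf T\phi)_j\|_\Lambda\le e\Lambda^j\sqrt{\pi_j}\le e\Lambda^{-2(j-D)}.$$
By Markov's inequality, the sum of these components is at most $2e^2\Lambda^{-2}$ in absolute value outside measure $e^{-\Lambda}$.

*Degrees above $\Lambda$.* By Cauchy–Schwarz and Lemma A.1, this part has norm at most $e^{\Lambda/2}\Lambda^{-(\Lambda-D)}\le e^{-2\Lambda}$. It is therefore at most $e^{-\Lambda}$ in absolute value outside measure $e^{-2\Lambda}$. ∎

**Definition A.4 (Regularity).** A family $r$ of degree $\ell\ge1$ is *$\eta$-regular at level $\ell$* if
$$\mathbb E_{\mathcal G}\langle r_A,V_As_A\rangle\le\eta$$
for every $1\le b\le\ell$, every unit $V\in\mathcal P_b$ and every family $s$ of degree $\ell-b$.

**Lemma A.5.** Let $r$ be $\eta$-regular at level $\ell$, with $1/\Lambda\le\eta\le1$. Let $r'$ be any family of degree $\ell'$, where $\ell\le\ell'\le d$. If $G\in\mathcal H_j$ is a unit vector and $\ell'-\ell<j\le2d$, then
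$$|\mathbb E_{\mathcal G}\langle r_Ar'_A,G_A\rangle|\le C\sqrt\eta.$$

*Proof.* We omit the subscript $A$ on $r$ and $r'$.

**Step 1: Pass to the top levels.** Taking $V=1$ and $s$ proportional to $r^{<\ell}$ gives $\mathbb E_{\mathcal G}\|r^{<\ell}\|\le\eta$.

Let $g=\nabla^jG$. This is a constant symmetric $j$-linear form with squared Frobenius norm $j!$. For $|W|=j$, we have $\widehat{G_A}(W)=k^{-j/2}g(a_W)$, where $a_W=(a_i)_{i\in W}$. Consequently,
$$\mathbb E\|G_A^{<j}\|^2=1-\binom kj\frac{j!}{k^j}\le \frac{j^2}k,$$
and (F1c) gives $\mathbb E_{\mathcal G}\|G_A^{<j}\|\le1/\Lambda$. By (F1a) and Lemma A.2, replacing $r$ with $r^{=\ell}$ and then $G_A$ with $G_A^{=j}$ changes the expectation by at most $C\eta$.

**Step 2: Remove $r'$.** Write $\hat r(B,S)$ for $\hat r(B\cup S)$ when $B$ and $S$ are disjoint, and for $0$ otherwise. Use the same convention for $r'$ and $G_A$. Then
$$\langle r^{=\ell}r',G_A^{=j}\rangle=\sum_b\ \sum_{|B|=b,\ |S|=\ell-b,\ |U|=j-b}\hat r(B,S)\,\widehat{G_A}(B,U)\,\widehat{r'}(S,U).$$
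The term $b=0$ vanishes because $\ell+j>\ell'$. Fix $b\ge1$ and put $u=j-b$. Since $\sum_{S,U}\widehat{r'}(S,U)^2\le2^d$, Cauchy–Schwarz bounds the square of the $b$-th term by $2^d$ times
$$\sum_S\sum_{B,B'}\hat r(B,S)\,\hat r(B',S)\,K_A(B,B'),\tag{3}$$
where
$$K_A(B,B')=k^{-j}\sum_{|U|=u,\ U\cap(B\cup B')=\emptyset}g(a_U,a_B)\,g(a_U,a_{B'}).$$
It suffices to show that (3) has $\mathbb E_{\mathcal G}$-expectation at most $C\eta$.

**Step 3: Replace $a_U$ with fresh vectors.** Let $y=(y_1,\dots,y_u)$ be fresh draws from $\gamma$, and put
$$\bar K_A(B,B')=\frac{k^{-b}}{u!}\,\mathbb E_y\,g(y,a_B)\,g(y,a_{B'}).$$
The sum defining $K_A(B,B')$ has $(1+O(1/k))k^u/u!$ terms, each with second moment at most $C$. Given $a_{B\cup B'}$, each term has mean $\mathbb E_y\,g(y,a_B)g(y,a_{B'})$, and terms with disjoint sets $U$ are independent. Only an $O(1/k)$ fraction of the pairs of sets overlap.

Each entry of $K_A-\bar K_A$ therefore has second moment at most $Ck^{-2b-1}$, so $\mathbb E\|K_A-\bar K_A\|_F^2\le C/k$. The entries have degree at most $4d$ in $A$, and (F1c) gives $\mathbb E_{\mathcal G}\|K_A-\bar K_A\|_F\le1/\Lambda$. Since $\sum_{B,S}\hat r(B,S)^2\le2^d$, using $\bar K_A$ in (3) changes its expectation by at most $C/\Lambda$.

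**Step 4: Use regularity.** Let $V^y\in\mathcal H_b$ be the polynomial with $\nabla^bV^y=g(y,\cdot)$. Then $\mathbb E_y\|V^y\|^2=j!/b!$. With $\bar K_A$ in place of $K_A$, expression (3) equals $\frac1{u!}\mathbb E_yN_A(V^y)^2$, where
$$N_A(V)^2=\sum_{|S|=\ell-b}\langle r^{=\ell},V_A\chi_S\rangle^2 .$$

Fix a unit $V\in\mathcal H_b$. We can write $N_A(V)=\langle r^{=\ell},V_As_A\rangle$ for a family $s$ of degree $\ell-b$. Regularity, Step 1 and Lemma A.2 give
$$\mathbb E_{\mathcal G}N_A(V)\le\eta+C\,\mathbb E_{\mathcal G}\big[\|r^{<\ell}\|(1+\xi_A)\big]\le C\eta.$$
Also $N_A(V)\le C\|V_A\|$. Splitting according to whether $\|V_A\|\le2$ gives $N_A(V)^2\le C(N_A(V)+\xi_A)$.

By homogeneity, $\mathbb E_{\mathcal G}N_A(V)^2\le C\eta\|V\|^2$ for all $V\in\mathcal H_b$. Averaging over $y$ completes the proof. ∎

## B Existence of a Regular Representation

Fix $\mathcal G_0$ and $(p_A)$ as in Theorem 3.3, and put $\tau=e^{-L^2}$. A *representation* consists of:

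- a set $\mathcal G\subseteq\mathcal G_0$ of positive probability and a polynomial $P\in\mathcal P_d$;
- disjoint finite index sets $I_1,\dots,I_d$, called levels;
- for each $i\in I_\ell$, a *coefficient* $Q_i\in\mathcal P_{d-\ell}$ and a *piece* $r_i$, which is a family of degree $\ell$.

For every $A\in\mathcal G$, we require
$$p_A=P_A+\sum_i(Q_i)_A\,r_{i,A},\tag{4}$$
$$\big(\langle r_{i,A},r_{i',A}\rangle\big)_{i,i'\in I_\ell}\preceq\mathrm{Id}\quad\text{for each }\ell.\tag{5}$$
An index $i$ is *active* if $\|Q_i\|\ge\tau$.

**Lemma B.1.** There is a representation with $\Pr(\mathcal G)\ge e^{-\Lambda}$ and $|I_\ell|\le M_\ell$ in which every active $i\in I_\ell$ satisfies:

- **(R1)** $\mathbb E_{\mathcal G}\|r_{i,A}\|^2\ge1-M^{-5}$.
- **(R2)** $|\mathbb E_{\mathcal G}\langle r_{i,A},V_A\rangle|\le M^{-5}$ for all unit $V\in\mathcal P_\ell$.
- **(R3)** $|\mathbb E_{\mathcal G}\langle r_{i,A},V_Ar_{i',A}\rangle|\le M_h^{-2}$ for all $1\le h<\ell$, all $i'\in I_h$ and all unit $V\in\mathcal P_{\ell-h}$.
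- **(R4)** $r_i$ is $M_\ell^{-5}$-regular at level $\ell$.

*Proof.*

**Step 1: Choose a nearly cheapest representation.** Let $H_\ell$ be the Gram matrix of $(Q_i)_{i\in I_\ell}$, and let $\Phi_\ell=\ln\det(\mathrm{Id}+\tau^{-2}H_\ell)$. Define the cost of a representation as
$$\sum_{\ell=1}^d\left(\frac{|I_\ell|}{M_\ell}+\frac{\Phi_\ell}{M_\ell^5}\right)+\frac1\Lambda\ln\frac1{\Pr(\mathcal G)} .$$
Taking $\mathcal G=\mathcal G_0$, $P=0$ and the single piece $p$ at level $d$, with coefficient $1$, costs at most $1/2$.

Choose a representation whose cost is within $1/\Lambda$ of the infimum. Its cost is at most $1$. Hence $|I_\ell|\le M_\ell$, $\Phi_\ell\le M_\ell^5$ and $\Pr(\mathcal G)\ge e^{-\Lambda}$.

Applying one orthogonal matrix to both the pieces and the coefficients of a level preserves (4), (5) and the cost. We may therefore assume that each $H_\ell$ is diagonal. Fix an active $i\in I_\ell$.

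**Step 2: Shortening an active piece lowers the cost.** Suppose that we modify the representation on a set $\mathcal G'\subseteq\mathcal G$ with $\Pr_{\mathcal G}(\mathcal G')\ge1/\Lambda$, in such a way that:

- (4) holds, and (5) holds at all levels other than $\ell$;
- at level $\ell$, nothing changes except possibly $r_i$, and now $\|r_{i,A}\|^2\le1-\theta$ for some $\theta\ge1/\Lambda$;
- the cost of the other levels rises by at most $\Delta$.

We claim that
$$\frac{\theta}{4M_\ell^5}\le\Delta+M^{-25}.\tag{6}$$

Let $m=|I_\ell|$ and $\zeta=\theta/(4m)$. Let $\Sigma_A$ be the Gram matrix of the modified level-$\ell$ pieces. Divide $[-1,1]^{m\times m}$ into cells of side at most $\zeta/m$, and keep only the frames of $\mathcal G'$ whose $\Sigma_A$ lies in the most likely cell. At most $(9M^2\Lambda)^{M^2}$ cells are needed. Including the passage to $\mathcal G'$, the last term of the cost rises by at most $CM^2\Lambda^{-1}\ln\Lambda\le M^{-25}-1/\Lambda$.

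Pick a remaining frame $A_0$ and set $\Sigma=\Sigma_{A_0}+\zeta\,\mathrm{Id}$. Then $\Sigma_A\preceq\Sigma$ for all remaining frames. Multiply the vector of level-$\ell$ pieces by $\Sigma^{-1/2}$ and the vector of their coefficients by $\Sigma^{1/2}$. This preserves (4) and restores (5).

The new value of $\Phi_\ell$ is $\ln\det(\mathrm{Id}+\tau^{-2}H_\ell^{1/2}\Sigma H_\ell^{1/2})$. By concavity of $\ln\det$, the change in $\Phi_\ell$ is at most
$$\sum_{i'\in I_\ell}\frac{\|Q_{i'}\|^2}{\tau^2+\|Q_{i'}\|^2}\,(\Sigma_{i'i'}-1)\le-\frac\theta2+m\zeta=-\frac\theta4 .$$
The total cost cannot fall by more than $1/\Lambda$, which proves (6).

If (R1) failed, we would have $\|r_{i,A}\|^2\le1-M^{-5}/2$ with conditional probability at least $M^{-5}/2$. This contradicts (6) with $\Delta=0$.

**Step 3: A correlation shortens the piece.** Suppose that $\mathbb E_{\mathcal G}\langle r_{i,A},V_As_A\rangle\ge\eta$. Here $M^{-5}\le\eta\le1$, the family $s$ has degree $h<\ell$, and $V\in\mathcal P_{\ell-h}$ is a unit vector.

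By (F1a), $\|V_As_A\|\le3^d\|V_A\|$. By Lemma A.2, frames with $\|V_A\|>2$ contribute at most $3^d/\Lambda\le\eta/4$ to the expectation. Hence
$$\mathcal G'=\{A\in\mathcal G:\ \|V_A\|\le2,\ \langle r_{i,A},V_As_A\rangle\ge\eta/2\}$$
has conditional probability at least $c\eta$. If $h=0$, then $s_A$ is a scalar. In that case, replace it with its sign and keep only the frames with the more likely sign.

Set $\mu=\eta/(8\cdot9^d)$ and replace $r_{i,A}$ with $r_{i,A}-\mu V_As_A$. On $\mathcal G'$, its squared norm is at most
$$1-\mu\eta+4\cdot9^d\mu^2=1-\mu\eta/2.$$
So we may take $\theta=c\eta^2$. To preserve (4), we must add the term $Z_As_A$, where $Z=\mu Q_iV\in\mathcal P_{d-h}$. By (F1a), $\|Z\|\le\|Q_i\|$.

For $h\ge1$, adding $Z$ to one coefficient at level $h$ raises $\Phi_h$ by at most $2M_\ell^5$. To see this, note that $e^{\Phi_h/2}$ is the volume spanned by the vectors $(\mathbf e_{i'},Q_{i'}/\tau)$ for $i'\in I_h$, where the $\mathbf e_{i'}$ are standard basis vectors. Each of these vectors is at distance at least $1$ from the span of the others. The volume therefore grows by a factor of at most $1+\|Z\|/\tau$, and $2\ln(1+\|Q_i\|/\tau)\le\ln2+\Phi_\ell$.

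**Step 4: Pay for the new term.** We change the sign of $V$ if necessary.

*If (R2) fails,* use $h=0$ and $\eta=M^{-5}$. The new term is absorbed into $P$, so $\Delta=0$. Then (6) gives $cM^{-15}\le M^{-25}$, a contradiction.

*If (R3) fails,* use $s=r_{i'}$ and $\eta=M_h^{-2}$, and add $Z$ to $Q_{i'}$. No piece is created, so $\Delta\le2M_\ell^5/M_h^5$. Since $M_\ell^5\le M_h^{1/5}$, inequality (6) gives $cM_h^{-4.2}\le3M_h^{-4.8}$, a contradiction.

*If (R4) fails,* use $\eta=M_\ell^{-5}$. When $h=0$, absorb the term into $P$. Otherwise, insert $s$ as a new piece at level $h$ with coefficient $0$, and then add $Z$ to that coefficient. The Gram matrix of the level-$h$ pieces is now at most $2\,\mathrm{Id}$. Dividing these pieces by $\sqrt2$ and multiplying their coefficients by $\sqrt2$ restores (5), and raises $\Phi_h$ by at most $M_h$ more. Thus
$$\Delta\le\frac1{M_h}+\frac{M_h+2M_\ell^5}{M_h^5}\le2M_\ell^{-25}.$$
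In both cases, (6) gives $cM_\ell^{-15}\le3M_\ell^{-25}$, a contradiction. ∎

## C Proof of the Gluing Theorem

Take the representation of Lemma B.1. Add an index $0$ with $Q_0=P$ and $r_0\equiv1$, and call it active. There are at most $2M$ indices in total. Put $\sigma(x)^2=\sum_iQ_i(x)^2$.

In Steps 1–3, we discard $O(M^2)$ sets of points $x$, each of measure at most $3e^{-2L}$. Their union has measure at most $e^{-L}$.

**Step 1: First and fourth moments.** Lemma A.3 with $D=0$ gives $|\mathsf T1(x)-1|\le1/\Lambda$. For active $i\in I_\ell$, (2) and (R2) give $\|\Pi_\ell\mathsf Tr_i\|\le M^{-5}$. Lemma A.3 then gives
$$|\mathsf Tr_i(x)|\le M^{-4}.\tag{7}$$

For every $i$, (F1) gives $\|r_{i,A}^4\|\le C$. By (2) and Lemma A.2, $\|\Pi_{4d}\mathsf T(r_i^4)\|\le C$. Lemma A.3, applied to $r_i^4/C$, gives
$$\mathsf T(r_i^4)(x)\le CL^{2d}\le CM.\tag{8}$$

**Step 2: Conditional orthonormality.** Let $\Gamma(x)$ be the matrix with entries $\mathsf T(r_ir_{i'})(x)$, indexed by the active indices. Take active $i\in I_\ell$ and $i'\in I_h$ with $1\le h\le\ell$. We claim that each Hermite component of $\Gamma_{ii'}-\mathbf 1_{i=i'}$ of degree $j\le2d$ has norm at most $M_h^{-2}$. By (2), there are three cases.

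- If $j>\ell-h$, apply Lemma A.5 to the regular piece $r_{i'}$. This gives the bound $CM_h^{-5/2}$.
- If $j\le\ell-h$ and $h<\ell$, apply (R3).
- If $j=0$ and $h=\ell$, the identity minus the expected Gram matrix of the level is positive semidefinite by (5). By (R1), its active diagonal entries are at most $M^{-5}$. The same bound then holds for the absolute values of its active off-diagonal entries.

Lemma A.3, applied to $r_ir_{i'}/3^d$, gives $|\Gamma_{ii'}(x)-\mathbf 1_{i=i'}|\le CL^dM_h^{-2}$.

The $(\ell,h)$ block of $\Gamma(x)-\mathrm{Id}$ has at most $M_h$ rows and columns. Its operator norm is thus at most $CL^d/M_h\le CL^{-d}$. Step 1 controls the row and column of index $0$. Summing over blocks, we obtain
$$\Gamma(x)\succeq\tfrac12\,\mathrm{Id}.\tag{9}$$

**Step 3: Inactive terms are negligible.** By (4), (F1a) and Lemma A.2,
$$1=\mathbb E_{\mathcal G}\|p_A\|\le C\sum_i\|Q_i\|.$$
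Some coefficient therefore has norm at least $c/M$. By (F2), $\sigma(x)\ge\tau^{1/2}$ outside measure $C(M\sqrt\tau)^{1/d}\le e^{-2L}$.

For inactive $i$, (F1b) gives $|Q_i(x)|\le CL^{d/2}\tau$ outside measure $e^{-2L}$. Let $w$ be the sum of the inactive terms in (4). Using (8), we get
$$\sum_{i\text{ inactive}}Q_i(x)^2\le\tau^{3/2},\qquad \mathsf T(w^2)(x)\le\tau^{3/2}.\tag{10}$$

**Step 4: The sign of $P(x)$ occurs often.** Fix a remaining point $x$, write $\sigma=\sigma(x)$, and evaluate $\mathsf T$ at $x$. Let $Y=\operatorname{sgn}(P(X))\,p_A(z)$. Given $X=x$, every coefficient in (4) equals the constant $Q_i(x)$. We have three estimates:

- By (9) and (10), $\mathsf T(Y^2)\ge\sigma^2/4$.
- By (8) and the inequality $Y^4\le\sigma^4(\sum_ir_i^2)^2$, we have $\mathsf T(Y^4)\le CM^3\sigma^4$.
- Index $0$ contributes $|P(x)|\,\mathsf T1\ge0$ to $\mathsf TY$. By (7) and (10), it follows that $\mathsf TY\ge-2M^{-3}\sigma$.

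Hölder's inequality gives
$$\mathsf T|Y|\ge\frac{(\mathsf TY^2)^{3/2}}{(\mathsf TY^4)^{1/2}}\ge cM^{-3/2}\sigma.$$
The positive part of $Y$ therefore satisfies $\mathsf TY_+=\frac12(\mathsf T|Y|+\mathsf TY)\ge cM^{-3/2}\sigma$. A second application of Hölder's inequality gives
$$\mathsf T\mathbf 1_{Y>0}\ge\frac{(\mathsf TY_+)^{4/3}}{(\mathsf TY^4)^{1/3}}\ge cM^{-3}\ge M^{-4}.$$
Finally, for every measurable $S$,
$$\Pr\nolimits_{\mathcal G}[X\in S,\ Y>0]=\int_S\mathsf T\mathbf 1_{Y>0}\,d\gamma\ge M^{-4}\big(\gamma(S)-e^{-L}\big).$$
This proves Theorem 3.3. ∎

## D Auxiliary Results

**(F1) Hypercontractivity** [O14, Chapters 9 and 11]. If $g$ has degree at most $j$ on Gaussian space or on the cube, then $\|g\|_s\le(s-1)^{j/2}\|g\|$ for all $s\ge2$. By Minkowski's inequality, the same holds for polynomials with values in a Euclidean space. Hölder's and Markov's inequalities give three consequences:

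- **(a)** $\|gh\|\le3^{(\deg g+\deg h)/2}\|g\|\,\|h\|$.
- **(b)** $\Pr\big[|g|>e\,s^{j/2}\|g\|\big]\le e^{-s}$.
- **(c)** If $\Pr(\mathcal G)\ge e^{-\Lambda}$, then $\mathbb E_{\mathcal G}|g|\le e\Lambda^{j/2}\|g\|$.

**(F2) Anti-concentration** [CW01]. For nonzero $g\in\mathcal P_d$ and $t>0$, we have $\gamma(|g|\le t\|g\|)\le Ct^{1/d}$.

**(F3) Nets** [HW87]. Let $\mathcal V$ be a vector space of real functions on a finite probability space, of dimension at most $v$, with $v\ge1$. The sets $\{g<0\}$ for $g\in\mathcal V$ have VC dimension at most $v$. For $\delta\le1/2$, with probability at least $11/12$, an independent sample of size $O(v\delta^{-1}\ln(1/\delta))$ meets every such set of measure greater than $\delta$.
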